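# Static Approximation of Sequential Price Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a sequential price mechanism gains by adapting its prices when valuations are arbitrarily correlated. Suppose that each good has $k\ge2$ copies and that nonzero values lie in $[1,H]$, and let $x=(\ln H)/k$. In the worst case, personalized prices fixed in advance retain a $1-\Theta(\sqrt x)$ fraction of the optimal adaptive welfare when $x\le1$, and a $(1+o(1))(\ln x)/x$ fraction as $x\to\infty$. The guarantees need no prior and hold for XOS agents with any number of goods. The matching impossibility results allow the static seller to know the prior and to order the agents adaptively. For revenue, adaptivity stays valuable at every supply: with additive agents, the worst-case fraction tends to exactly $1/(1+\ln H)$.

## 1 Introduction

Posting prices is among the oldest ways to ration scarce goods, and a seller who does so must decide whether to revise her prices as sales come in. Fixed offers can be published and audited before anyone buys. Revised offers can use what early purchases reveal about later demand.

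Brero et al. (2021) study this choice within the class of *sequential price mechanisms* (SPMs), which visit agents one at a time and post a price on each remaining item. They distinguish fully adaptive SPMs from those with *personalized static prices* (PSP). Their examples, and their experiments with identical items and correlated values, favor the adaptive class. They do not bound its advantage.

Under correlation, one would expect the advantage to be large, since a static mechanism never looks at a purchase. But identical items need not have identical prices. If they do not, the cheap copies sell first, and the price an agent pays depends on earlier demand. We ask how much of the power of adaptive pricing can be recovered in this way.

**Our Contribution.** The answer for welfare is governed by $x=(\ln H)/k$. The table gives the worst-case fraction of the optimal SPM's objective that static prices achieve, for $k\ge2$ and $H\ge16$.

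| Objective | Static prices | Regime | Fraction |
|---|---|---|---|
| Welfare | personalized | $x\le1$ | $1-\Theta(\sqrt x)$ |
| Welfare | personalized | $x\to\infty$ | $(1+o(1))(\ln x)/x$ |
| Welfare | anonymous, or equal across copies | any $k$ | $O(\ln\ln H/\ln H)$ |
| Revenue, additive agents | personalized | $k\to\infty$ | $1/(1+\ln H)$ |

The welfare guarantees hold against the first best, profile by profile. The impossibility results rest on a monotonicity property: under static prices and a static order, higher values can only raise later prices. This is the right response for clearing a market, but it can be the wrong one for a monopolist.

We also observe that with identical items and IID unit-demand agents, static prices are exactly welfare-optimal. This qualifies Proposition 2 of Brero et al.

**Further Related Work.** Preset price dispersion as a response to uncertain demand goes back to Prescott (1975) and Dana (1999). Ezra et al. (2018) compare uniform and non-uniform prices for identical items. Closest to our model, Chawla et al. (2025) study XOS agents with known *independent* distributions and an adversarial order. They obtain a ratio of $1-(k/(k+1))^k$ with anonymous copy-by-copy prices, and $1-O(\sqrt{\log k/k})$ with dynamic prices. Huang (2026) proves further limits on static prices in that model. We choose the order and bound the values, but allow any correlation.

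Our mechanism makes prices exponential in the gap between sales and a schedule. As a dynamic rule, this is well known (Agrawal and Devanur, 2015; Gupta and Molinaro, 2016; Ghuge et al., 2025). Those results allow complements, but they need a supply that grows with the number of goods, together with observed values or an estimate of the optimum. We show that the rule has a static implementation, analyze it for every supply with no dependence on the number of goods, and prove its rate optimal among all static prices. The analysis uses the split of welfare into utility and revenue (Feldman et al., 2015), with prices that decay in a random arrival time (Ehsani et al., 2018).

On the negative side, Braverman et al. (2016) prove a lower bound of the form $\log/\log\log$ for non-adaptive prices, with one copy per item and the first best as benchmark. Our Lemma 2 follows their use of many independent items and a union bound. Adamczyk et al. (2015) compare posted prices with optimal auctions under correlation. We know of no earlier tight comparison of static with adaptive prices, as a function of supply, for correlated values.

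## 2 Preliminaries

**Economic Framework.** There are $n$ agents and $d$ goods. Each good has $k$ copies, and each copy is a separate item. An agent's value depends only on the set $T$ of goods of which she holds a copy. Valuations are *XOS with range $H$*:
$$v_i(T)=\max_{b\in B_i}\sum_{j\in T}b_j,$$
where $B_i$ is a finite set of vectors with entries in $\{0\}\cup[1,H]$. This includes unit-demand valuations. If $B_i$ has one element, the agent is *additive* across goods.

A *market* specifies $n$, $d$ and an arbitrary joint distribution of the profile $\mathbf v=(v_1,\dots,v_n)$. We write $\mathrm{OPT}(\mathbf v)$ for the largest welfare of any allocation. Throughout, $H\ge16$ and $x=(\ln H)/k$.

**Sequential Price Mechanisms.** In each round, an SPM chooses an unvisited agent and a price for every unsold item. Both choices may depend on the history. The agent buys a bundle that maximizes value minus payment.

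Ties are broken by a fixed rule. For additive agents, we use the following one. For each good, the agent considers the cheapest unsold copy, taking the lowest index among equals, and buys it if its price is at most her value. Proposition 1 and Theorem 1 hold under any fixed rule.

**Our goal:** Find the worst case, over markets with given $k$ and $H$, of the ratio between the best expected objective under static prices and the best under any SPM.

## 3 Characterization Results

We use the taxonomy of Brero et al., with one added distinction.

**Definition 1.** A *PSP mechanism* fixes a price for every agent and item before the first round, possibly at random. Its order may be adaptive. If it also fixes the order in advance, we call it *static*.

**Definition 2.** The prices of a PSP mechanism are *anonymous* if they do not depend on the agent. They are *uniform* if each agent faces the same price for all copies of a good.

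A randomized static mechanism is a mixture of deterministic ones. For a given market, it therefore suffices to consider the latter.

**Proposition 1.** *Consider one good, independent values and any fixed order. Some static mechanism achieves the highest expected welfare among SPMs with this order. With IID values, it is optimal among all SPMs.*

The proof is in Appendix A. To illustrate, take two copies and three agents whose values are independent and uniform on $\{1,3\}$. Offer the agents the price vectors $(2,4)$, $(\frac12,2)$ and $(\frac12,\frac12)$, in that order. The second agent's best price is $2$ if the first agent bought and $\frac12$ otherwise, and the outcome is always efficient.

Brero et al. use this market to argue that adaptive prices are necessary. Their proof assumes, as being without loss, that the two items have the same price. That assumption is harmless for adaptive mechanisms but restricts static ones, so their Proposition 2 should be read as a statement about uniform prices.

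The next lemma limits how a static mechanism can respond to demand. It is the familiar monotonicity of greedy matching (Karp et al., 1990).

**Lemma 1.** *Fix a deterministic static mechanism for one good, and let $S_t(\mathbf v)$ be the set of copies unsold after round $t$. If $\mathbf v\le\mathbf v'$ coordinatewise, then $S_t(\mathbf v')\subseteq S_t(\mathbf v)$ for every $t$.*

*Proof.* Suppose the inclusion holds before round $t$. It can fail only if the agent buys some copy $s$ under $\mathbf v$ that stays unsold under $\mathbf v'$. But $s$ is her first choice in the larger set, and hence also in the smaller one. Her value under $\mathbf v'$ is no lower, so she buys $s$ there too. ∎

An adaptive order escapes Lemma 1. In the worst case this does not help, because one order cannot adapt to many goods at once.

**Lemma 2.** *Let the objective be welfare or revenue. Suppose that in some one-good market, an SPM with a fixed order achieves $A>0$, while every static mechanism achieves at most $B$. Then for every $\varepsilon>0$ there is an additive market, with the same $k$ and $H$, in which no PSP mechanism achieves more than $B/A+\varepsilon$ times the optimal SPM. This remains true if the static and PSP mechanisms are both restricted to uniform prices, or both to anonymous prices.*

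The proof is in Appendix A.

### 3.1 The Need for Personalized and Non-Uniform Prices

All our impossibility results for welfare use one family of markets.

**Definition 3.** A *band market* has one good with $k\ge2$ copies, $N\ge k$ *main* agents and $M$ *probe* agents. It is specified by levels $1=a_0<\dots<a_M=H$ and weights $w_1,\dots,w_M$ that sum to one.

In *scenario* $\theta\in\{1,\dots,M\}$, a uniformly random set of $k-1$ main agents are *high* and have value $a_\theta$. All other agents have value $a_{\theta-1}$. The first best is $O_\theta=(k-1)a_\theta+a_{\theta-1}$. Scenario $\theta$ occurs with probability proportional to $w_\theta/O_\theta$.

An SPM with a fixed order attains the first best in every band market. It offers the probes the prices $a_{M-1},a_{M-2},\dots$ until one buys. This happens at price $a_{\theta-1}$ and reveals $\theta$. It then offers everyone else the price $a_\theta$.

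**Proposition 2.** *For every $k\ge2$, PSP mechanisms with uniform prices achieve only an $O(\ln\ln H/\ln H)$ fraction of the optimal SPM's welfare in some additive market. The same holds for anonymous prices. The implied constant is absolute.*

The proof is in Appendix A. The idea is that a price separates high from low agents in only one scenario. With uniform prices, each agent is therefore useful in only one scenario. With anonymous prices, the same is true of each copy.

## 4 Approximating Optimal SPMs

We now let prices vary across both agents and copies. Given parameters $\alpha>1$ and $\lambda\ge1$, put
$$\beta=\lambda k(\alpha-1),\qquad \eta=\frac{\beta+\ln(\alpha H)}{k}.$$
The *ladder mechanism* is defined as follows:

- Draw a shift $U$ and time stamps $\tau_1,\dots,\tau_n$, independently and uniformly from $[0,1]$.
- For $s=1,\dots,k$, let $P_s(t)=\alpha^{-1}\exp\big(\eta(s-1+U)-\beta t\big)$.
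- Give agent $i$ the price $P_s(\tau_i)$ for copy $s$ of every good.
- Visit the agents in increasing order of their time stamps.

This mechanism is static, and it uses no information about valuations except $H$.

**Theorem 1.** *With parameters that depend only on $k$ and $H$, the ladder mechanism's expected welfare on every profile $\mathbf v$ is at least*

*(a) $(1-3\sqrt x)\,\mathrm{OPT}(\mathbf v)$;*

*(b) $(1-o(1))\dfrac{\ln x}{x}\,\mathrm{OPT}(\mathbf v)$ as $x\to\infty$, uniformly in $k\ge1$, $n$ and $d$.*

The proof is in Appendix B. We make copy $s$ responsible for the value interval $[P_s(t),\alpha P_s(t))$, and these intervals are disjoint. While the copy is unsold, its interval counts toward the utility of arriving agents with higher values. When it sells, the decay rate $\beta$ ensures that its price covers all the utility it would have been credited with later. So the welfare can be bounded as if nothing were ever sold.

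Knowing the prior and adapting the order do not improve on these rates.

**Theorem 2.** *For every $k\ge2$ and $H$, there is an additive market in which an SPM attains the first best, while the fraction achieved by any PSP mechanism is at most*

*(a) $1-\sqrt x/50$, if $x\le1$;*

*(b) $(1+o(1))\dfrac{\ln x}{x}$ as $x\to\infty$, uniformly in $k$.*

*For static mechanisms, one good suffices.*

The proof is in Appendix B. Part (a) comes from a tension between precision and pacing. To resolve $L$ narrow bands of values, a static mechanism must leave different sets of copies unsold in each. By Lemma 1 these sets are nested, so at some round its sales in the highest and lowest scenarios differ by $\Omega(L)$. Yet the efficient pace of sales is the same in both. The mechanism thus loses either about $(\ln H)/L$ through imprecision or about $L/k$ through bad pacing.

**Corollary 1.** *Let $\rho(k,H)$ be the worst-case welfare ratio between the best PSP mechanism and the best SPM, with $k\ge2$. If $x\le1$, then $\sqrt x/50\le1-\rho(k,H)\le3\sqrt x$. As $x\to\infty$, $\rho(k,H)=(1+o(1))(\ln x)/x$.*

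**Linear Policies Nearly Suffice.** Brero et al. show that exact optimality can require a policy that is nonlinear in the allocation and the set of remaining agents. Under a fixed order, the $n$ indicator vectors of the remaining agents are linearly independent. Any agent scores and prices for the $n$ rounds are therefore a linear function of these vectors. Fixing the best realization of the ladder mechanism shows that, in every market, some linear policy achieves a $1-3\sqrt x$ fraction of the first best.

**Static Prices Are Insufficient for Revenue.** A large supply does not close the gap for every objective.

**Theorem 3.** *Fix $H$. Over additive markets, the worst-case revenue ratio between the best PSP mechanism and the best SPM is at least $1/(1+\ln H)$ for every $k$, and it tends to $1/(1+\ln H)$ as $k\to\infty$.*

The proof is in Appendix B. The guarantee is the folklore one for a single random price. In the worst case, then, personalization, non-uniform prices and an adaptive order together add nothing to it. In the hard market, the seller should raise her price when low-value demand disappears, which Lemma 1 forbids.

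## 5 Conclusion

We have given tight bounds on what adaptive prices are worth in an SPM with correlated valuations. For welfare, their advantage vanishes once the supply is large compared with $\ln H$. For revenue it persists.

Three questions remain. First, we have not found the leading constant in the $\Theta(\sqrt x)$ loss. Second, our bounds against adaptive orders use many goods, and an adaptive order may improve the rate when there is only one. Third, our results are theoretical, and it would be useful to test whether reinforcement learning finds better static mechanisms when it is initialized with a price ladder.

## A Omitted Proofs of Section 3

### A.1 Proof of Proposition 1

Number the agents in the given order. Let $V_t(r)$ be the best expected welfare from agents $t,\dots,n$ with $r$ copies, for a seller who sees each value on arrival, with $V_{n+1}=0$. By independence, $V_1(k)$ bounds every SPM with this order. With IID values it bounds every SPM, since each newly visited agent is a fresh draw from the same distribution.

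Let $\Delta_t(r)=V_t(r)-V_t(r-1)$ for $r\ge1$, and let $\Delta_t(0)=\infty$. Put $g_t(r)=\mathbb E(v_t-\Delta_{t+1}(r))^+$. The Bellman equation is $V_t(r)=V_{t+1}(r)+g_t(r)$, so
$$\Delta_t(r)=\Delta_{t+1}(r)+g_t(r)-g_t(r-1).$$
If $\Delta_{t+1}$ is nonincreasing, then $g_t$ is nondecreasing and $\Delta_{t+1}(r)\le\Delta_t(r)\le\Delta_{t+1}(r-1)$. By backward induction, every $\Delta_t$ is nonnegative and nonincreasing. This is the standard concavity in inventory (cf. Gallego and van Ryzin, 1994).

Give agent $t$ the price $\Delta_{t+1}(r)$ for copy $r$. We claim that if the set $S$ is unsold before round $t$, the expected welfare from then on is at least $\sum_{r\in S}\Delta_t(r)$. This is clear if $t=n+1$ or $S=\emptyset$.

Otherwise, the value that agent $t$ receives is her utility plus her payment, and her expected utility is $g_t(\max S)$. By induction, her payment and the later welfare total at least $\sum_{r\in S}\Delta_{t+1}(r)$ in expectation. Since $g_t$ is nondecreasing and $g_t(0)=0$,
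$$g_t(\max S)\ge\sum_{r\in S}\big(g_t(r)-g_t(r-1)\big).$$
This proves the claim. Taking $t=1$ and $S=\{1,\dots,k\}$ gives welfare at least $V_1(k)$. ∎

### A.2 Proof of Lemma 2

Take $d$ goods and the same $n$ agents. For each good independently, draw the agents' values from the given market, and let valuations be additive across goods. Agents then decide about each good separately. Running the given SPM on all goods at once, in its fixed order, achieves $dA$.

Now take a PSP mechanism and condition on its prices. For each fixed order $\sigma$, the objective $X_\sigma$ is a sum of $d$ independent variables in $[0,kH]$, each with mean at most $B$. Whatever order the mechanism ends up using, its objective is at most $\max_\sigma X_\sigma$. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give
$$\mathbb E\max_\sigma X_\sigma\le dB+kH\sqrt{d\ln(n!)/2}.$$
Divide by $dA$ and take $d$ large. Uniform or anonymous prices remain so when restricted to one good, which gives the last assertion. ∎

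If the given SPM attains the first best, then so does its $d$-good version.

### A.3 Proof of Proposition 2

Consider any mechanism in a band market. By the choice of scenario probabilities, the fraction of the first best that it achieves is
$$F=\sum_\theta w_\theta\,\frac{\mathbb E[\text{welfare}\mid\theta]}{O_\theta}.$$
Let $h_\theta$ be the expected number of high agents served in scenario $\theta$. Then
$$\mathbb E[\text{welfare}\mid\theta]\le h_\theta a_\theta+(k-h_\theta)a_{\theta-1}.\tag{1}$$
Call the market *even* if $a_\theta=H^{\theta/M}$ and $w_\theta=1/M$. Since $O_\theta\ge(k-1)a_\theta$ and $k\le2(k-1)$, an even market satisfies
$$F\le\frac1{M(k-1)}\sum_\theta h_\theta+2H^{-1/M}.\tag{2}$$

Fix a deterministic static mechanism in an even market, and call $(a_{\theta-1},a_\theta]$ *band* $\theta$. In scenario $\theta$, no sale occurs at a price above the band. Each main agent is high with probability $(k-1)/N$.

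*Uniform prices.* An agent whose price is at most $a_{\theta-1}$ buys whenever a copy remains, so only the first $k$ such agents can be served. Let $n_\theta$ be the number of main agents whose price lies in band $\theta$. Then $h_\theta\le(k-1)(k+n_\theta)/N$, and $\sum_\theta n_\theta\le N$.

*Anonymous prices.* All copies priced at most $a_{\theta-1}$ are sold in the first $k$ rounds. Let $c_\theta$ be the number of copies priced in band $\theta$. Then $h_\theta\le(k-1)k/N+c_\theta$, and $\sum_\theta c_\theta\le k$.

In both cases, (2) gives $F\le2/M+k/N+2H^{-1/M}$. Take $M=\lfloor\ln H/\ln\ln H\rfloor$ and $N=kM$. Then $H^{-1/M}\le1/\ln H$, so $F=O(\ln\ln H/\ln H)$. Lemma 2 extends the bound to adaptive orders. ∎

## B Omitted Proofs of Section 4

### B.1 Proof of Theorem 1

We first bound how far the number of agents still to arrive can exceed its schedule.

**Lemma 3.** *For $t\in[0,1)$, let $Z_r$ be a $\mathrm{Binomial}(r,1-t)$ variable divided by $1-t$. Put $\varphi(t)=\mathbb E(Z_k-\lambda k)^+/k\in[0,1]$. Then $\mathbb E\min\{Z_r,\lambda k\}\ge r(1-\varphi(t))$ for $0\le r\le k$, and*
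$$\int_0^1\varphi(t)\,dt\le\frac1{\sqrt{\max\{k,\lambda\}}}.$$

*Proof.* Realize the $Z_r$ as partial sums of IID nonnegative variables of mean one. For $y\ge0$, the difference $(z+y-\lambda k)^+-(z-\lambda k)^+$ is nondecreasing in $z$. Hence $r\mapsto\mathbb E(Z_r-\lambda k)^+$ is convex. It vanishes at $0$, so it is at most $r\varphi(t)$ for $r\le k$. This gives the first claim.

The variable $Z_k$ has mean $k$ and variance $kt/(1-t)$. Thus
$$\varphi(t)\le\frac{\mathbb E|Z_k-k|}{2k}\le\frac12\sqrt{\frac t{k(1-t)}},$$
which integrates to $\pi/(4\sqrt k)$. Also, $(z-c)^+\le z^2/(4c)$ for $c>0$, and $\mathbb EZ_k^2\le k^2/(1-t)$. Thus
$$\varphi(t)\le\min\Big\{1,\frac1{4\lambda(1-t)}\Big\}\le\frac1{2\sqrt{\lambda(1-t)}},$$
which integrates to $1/\sqrt\lambda$. ∎

**Lemma 4.** *On every profile $\mathbf v$, the ladder mechanism has expected welfare at least*
$$\frac{\ln\alpha}{\eta}\Big(1-\frac1\beta-\frac1{\sqrt{\max\{k,\lambda\}}}\Big)\mathrm{OPT}(\mathbf v).$$

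*Proof.* Fix an optimal allocation $(T_i)$. For each agent $i$, choose a vector of $B_i$ that attains $v_i(T_i)$, and set its entries outside $T_i$ to zero. Call the result $(b_{ij})_j$. Then $\sum_{i,j}b_{ij}=\mathrm{OPT}(\mathbf v)$, and for each $j$ at most $k$ of the $b_{ij}$ are nonzero.

Let $p_j(t)$ be the minimum of $P_s(t)$ over the copies $s$ of good $j$ that were not sold before time $t$, or $\infty$ if there are none. Agent $i$ could buy the cheapest copy of every good with $b_{ij}>p_j(\tau_i)$. Writing $R_j$ for the revenue from good $j$, we obtain
$$\text{welfare}\ge\sum_jG_j,\qquad G_j=R_j+\sum_i\big(b_{ij}-p_j(\tau_i)\big)^+.$$
We bound each $\mathbb EG_j$ separately, and drop the index $j$.

*Step 1: utility as an integral.* On the event $\tau_i\ge t$, the price $p(t)$ equals the corresponding price in the run without agent $i$. That price is independent of $\tau_i$. Hence, for every $q>0$,
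$$\Pr[p(\tau_i)\le q]=\int_0^1\frac{\Pr[\tau_i>t,\ p(t)\le q]}{1-t}\,dt.$$
Let $Z(q,t)=|\{i:b_i>q,\ \tau_i>t\}|/(1-t)$. Since $(b-p)^+=\int_0^b\mathbf 1[p\le q]\,dq$,
$$\mathbb EG=\mathbb ER+\mathbb E\int_0^1\!\!\int_0^HZ(q,t)\,\mathbf 1[p(t)\le q]\,dq\,dt.\tag{3}$$

*Step 2: revenue pays for sold copies.* Let $I_s(t)=[P_s(t),\alpha P_s(t))$. These intervals are disjoint, because $\eta\ge\alpha-1\ge\ln\alpha$. If $q\in I_s(t)$ and copy $s$ is unsold, then $p(t)\le q$. Therefore
$$Z\,\mathbf 1[p(t)\le q]\ \ge\ \min\{Z,\lambda k\}\sum_{s=1}^k\mathbf 1[q\in I_s(t)]\ -\ \lambda k\!\!\sum_{s\text{ sold before }t}\!\!\mathbf 1[q\in I_s(t)].$$
A copy $s$ sold at time $t_0$ contributes to the integral of the subtracted term at most
$$\lambda k\int_{t_0}^\infty(\alpha-1)P_s(t)\,dt=\frac{\lambda k(\alpha-1)}\beta P_s(t_0)=P_s(t_0).$$
This is the price paid for it, so the subtracted term integrates to at most $R$. Moreover, $Z$ depends only on the time stamps, while the intervals depend only on $U$. So (3) gives
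$$\mathbb EG\ge\int_0^1\!\!\int_0^H\mathbb E\min\{Z(q,t),\lambda k\}\cdot\sum_{s=1}^k\Pr[q\in I_s(t)]\,dq\,dt.\tag{4}$$

*Step 3: the shift covers every level equally.* As $s$ and $U$ vary, $\ln(\alpha P_s(t))$ sweeps the interval $[-\beta t,\ \ln(\alpha H)+\beta(1-t)]$ once, with density $1/\eta$. We have $q\in I_s(t)$ exactly when this quantity lies in $(\ln q,\ \ln q+\ln\alpha]$. For $e^{-\beta t}\le q\le H$, the second interval lies inside the first, and the sum in (4) equals $(\ln\alpha)/\eta$.

Let $r(q)=|\{i:b_i>q\}|\le k$. By Lemma 3, the first factor in (4) is at least $r(q)(1-\varphi(t))$. Each nonzero $b_i$ lies in $[1,H]$, so
$$\int_{e^{-\beta t}}^Hr(q)\,dq=\sum_{i:b_i>0}(b_i-e^{-\beta t})\ge(1-e^{-\beta t})\sum_ib_i.$$
It follows that
$$\mathbb EG\ge\frac{\ln\alpha}\eta\Big(\sum_ib_i\Big)\int_0^1(1-\varphi(t))(1-e^{-\beta t})\,dt.$$
The last integral is at least $1-1/\beta-\int_0^1\varphi$. Apply Lemma 3 and sum over the goods. ∎

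*Proof of Theorem 1.* For (a), we may assume $3\sqrt x<1$. Take $\lambda=1$ and $\alpha=1+\sqrt x$. Then
$$\beta=k\sqrt x,\qquad \eta\le\sqrt x\,(1+\sqrt x+1/k),\qquad \ln\alpha\ge\sqrt x\,(1-\sqrt x/2).$$
By Lemma 4, the fraction lost is at most
$$\frac32\sqrt x+\frac1k+\frac1{k\sqrt x}+\frac1{\sqrt k}=\sqrt x\,\Big(\frac32+\frac{\sqrt x}{\ln H}+\frac1{\ln H}+\frac1{\sqrt{\ln H}}\Big).$$
Since $\ln H>2.77$, this is at most $3\sqrt x$.

For (b), take $\lambda=\ln x$ and $\alpha=x/\ln^2x$. Then, uniformly in $k$, we have $\beta\to\infty$, $\ln\alpha=(1-o(1))\ln x$, and
$$\eta=\lambda(\alpha-1)+x+(\ln\alpha)/k=(1+o(1))x.$$
Lemma 4 gives the claim. ∎

### B.2 Proof of Theorem 2

Fix a deterministic static mechanism in a band market. Let $S_t^\theta$ be the set of copies unsold after round $t$ when *every* agent has value $a_\theta$. By Lemma 1, $S_t^0\supseteq\dots\supseteq S_t^M$. The same lemma shows that in scenario $\theta$, the actual unsold set $S_t$ always satisfies
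$$S_t^\theta\subseteq S_t\subseteq S_t^{\theta-1}.\tag{5}$$

**Lemma 5.** *Let $0\le u<u'\le M$ and $W=\max_t\big(|S_t^u|-|S_t^{u'}|\big)$. Then*
$$\sum_{\theta=u+1}^{u'}h_\theta\le(k-1)\Big(W+\frac{(u'-u)k}N\Big).$$

*Proof.* Call round $t$ *open* for $\theta$ if $S_{t-1}^{\theta}\ne S_{t-1}^{\theta-1}$. The sets are nested, so each round is open for at most $W$ of the scenarios $u+1,\dots,u'$. There are $N$ rounds with main agents, and each such agent is high with probability $(k-1)/N$. So open rounds contribute at most $(k-1)W$ to the sum.

In a round that is not open for $\theta$, (5) forces $S_{t-1}=S_{t-1}^\theta$. A high agent visited in that round buys only if she also buys when every agent has value $a_\theta$. At most $k$ agents do so. These rounds therefore contribute at most $k(k-1)/N$ for each $\theta$. ∎

*Proof of Theorem 2(b).* Use an even market, and apply Lemma 5 with $u=0$ and $u'=M$. Since $W\le k$, (2) gives
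$$F\le\frac kM+\frac kN+2H^{-1/M}.$$
Take $M=\lfloor kx/\ln x\rfloor$ and $N=\lceil kx\rceil$. Then $H^{-1/M}\le1/x$, and so $F\le(1+o(1))(\ln x)/x$. Lemma 2 with $\varepsilon=1/x$ extends this to all PSP mechanisms. ∎

*Proof of Theorem 2(a).* Here $k\ge\ln H$, so $k\ge3$. Let $y=k\sqrt x=\sqrt{k\ln H}>2$ and $L=2\lceil y\rceil\le3y$. Take $M=L+2$ and $N=100k$.

Set $a_1=2$ and $a_{M-1}=H/2$, and space the levels between them geometrically. Scenarios $1$ and $M$ are *wide*, and each has weight $1/4$. The other $L$ scenarios are *narrow*, and each has weight $1/(2L)$.

Let $\mu_\theta=k-1-h_\theta\ge0$ be the expected number of high agents who are not served. By (1) and $O_\theta\le ka_\theta$,
$$1-F\ge\sum_\theta w_\theta\,\frac{\mu_\theta}k\Big(1-\frac{a_{\theta-1}}{a_\theta}\Big).\tag{6}$$
In a wide scenario, the last factor is $1/2$. In a narrow one,
$$\ln\frac{a_\theta}{a_{\theta-1}}=\frac{\ln(H/4)}L\ge\frac{\ln H}{6y}=\frac{\sqrt x}6,$$
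so the last factor is at least $1-e^{-\sqrt x/6}\ge\sqrt x/7$.

Let $W=\max_t\big(|S_t^1|-|S_t^{M-1}|\big)$. There are two cases.

*Case 1: $W\le L/2$.* By Lemma 5, the average of $\mu_\theta/k$ over the narrow scenarios is at least
$$\frac{k-1}k\Big(1-\frac WL-\frac kN\Big)\ge\frac23\cdot0.49.$$
Then (6) gives $1-F\ge\frac12\cdot\frac23\cdot0.49\cdot\frac{\sqrt x}7>\frac{\sqrt x}{45}$.

*Case 2: $W\ge L/2+1$.* Let round $t$ attain $W$, and let $f$ be the fraction of main agents visited in the first $t$ rounds. By (5), in scenario $1$ at most $k-|S_t^1|$ copies are sold in these rounds. Hence
$$h_1\le k-|S_t^1|+(k-1)(1-f).$$
Again by (5), in scenario $M$ at most $|S_t^{M-1}|$ copies remain after these rounds. Hence
$$h_M\le(k-1)f+|S_t^{M-1}|.$$
Adding the two inequalities gives $\mu_1+\mu_M\ge W-1\ge y$. Then (6) gives $1-F\ge\frac14\cdot\frac yk\cdot\frac12=\frac{\sqrt x}8$.

So every static mechanism loses at least a $\sqrt x/45$ fraction in this market. Lemma 2 with $\varepsilon=\sqrt x/450$ gives the bound $1-\sqrt x/50$ for all PSP mechanisms. ∎

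### B.3 Proof of Theorem 3

*The guarantee.* Draw one price $p\in[1,H]$ with $\Pr[p\le z]=(1+\ln z)/(1+\ln H)$, and use it for all agents and items. The revenue from a good is the sum of $p\,\mathbf 1[p\le v]$ over the (at most) $k$ highest values $v$ for that good. Each term has expectation $v/(1+\ln H)$. The expected revenue is therefore $\mathrm{OPT}(\mathbf v)/(1+\ln H)$, and no SPM collects more than $\mathrm{OPT}(\mathbf v)$.

*The hard market.* Fix an integer $M\ge1$ and $0<\varepsilon\le1/2$. Let $a_\theta=H^{\theta/M}$ for $\theta=0,\dots,M$, and let
$$c=\frac1{1+M(1-H^{-1/M})}.$$
Put $w_M=c$, and $w_\theta=c(1-H^{-1/M})$ for $\theta<M$. These weights sum to one, and telescoping gives
$$\sum_{\theta\ge u}\frac{w_\theta}{a_\theta}=\frac c{a_u}\qquad(0\le u\le M).\tag{7}$$

There is one good, and there are $n=k$ agents. Each agent $i$ independently draws a level $\ell_i\in\{0,\dots,M\}$, where level $\ell$ has probability $\pi_\ell$ proportional to $\varepsilon^\ell$. Let $R_\theta=k\pi_\theta a_\theta$. Independently of the levels, scenario $\theta$ occurs with probability proportional to $w_\theta/R_\theta$. Agent $i$ has value $a_{\ell_i}$ if $\ell_i\ge\theta$, and value $0$ otherwise. Up to a factor common to all mechanisms, expected revenue equals
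$$Q=\sum_\theta w_\theta\,\frac{\mathbb E[\text{revenue}\mid\theta]}{R_\theta}.$$

*Adaptive prices.* Offer price $1$ to the first $\lceil\sqrt k\rceil$ agents. Each buys with probability $\sum_{\ell\ge\theta}\pi_\ell$, and these probabilities are distinct across scenarios. By the law of large numbers, the seller identifies $\theta$ with probability $1-o(1)$ as $k\to\infty$. She then offers $a_\theta$ to everyone else. This SPM has a fixed order and achieves $Q\ge1-o(1)$.

*Static prices.* Fix a deterministic static mechanism, an agent $i$, and the levels of all other agents. Let $p(\theta)$ be the lowest price available to $i$ in scenario $\theta$. It does not depend on $\ell_i$. Raising $\theta$ weakly lowers every value, so by Lemma 1, $p(\theta)$ is nonincreasing in $\theta$.

Averaging over $\ell_i$, her payment in scenario $\theta$ is at most
$$\pi_\theta\,p(\theta)\mathbf 1[p(\theta)\le a_\theta]+H\sum_{\ell>\theta}\pi_\ell\ \le\ \pi_\theta\big(p(\theta)\mathbf 1[p(\theta)\le a_\theta]+2\varepsilon H\big).$$
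Let $u$ be the least $\theta$ with $p(\theta)\le a_\theta$. If there is none, all the indicators vanish. Otherwise $p(\theta)\le a_u$ for every $\theta\ge u$, and (7) gives
$$\sum_\theta\frac{w_\theta}{a_\theta}\,p(\theta)\mathbf 1[p(\theta)\le a_\theta]\le c.$$
So each of the $k$ agents contributes at most $(c+2\varepsilon H)/k$ to $Q$, and $Q\le c+2\varepsilon H$.

By Lemma 2, the limit superior of the worst-case PSP ratio as $k\to\infty$ is at most $c+2\varepsilon H$. Finally, let $\varepsilon\to0$ and $M\to\infty$, so that $c\to1/(1+\ln H)$. ∎
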